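\documentclass[conference,a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\sz}[1]{\lVert #1\rVert}

\begin{document}

\title{The Coordination--Time Tradeoff of Pairwise Computation Assignment in Decentralized Uncoded Storage Elastic Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Decentralized Uncoded Storage Elastic Computing (DUSEC), each virtual machine (VM) stores a random fraction $p$ of the datasets without consulting the others. The optimal computation assignment, however, is found centrally from the speeds of all available VMs. We ask whether this step can be decentralized too. We consider schemes in which every two VMs divide their common datasets in a way that depends on the set of available VMs only through a $b$-bit message from the server. For fixed $p\in(0,1)$, speeds within a factor $R\ge e$ of each other, no stragglers, and in the limit of many datasets, the best worst-case ratio to the optimal computation time is
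\[
\Theta\left(\sqrt{\frac{\ln R}{2^{b}}+\ln\Big(e+\frac{\ln R}{b+1}\Big)}\right).
\]
Thus the ratio has order $\sqrt{\log R}$ with no message and order $\sqrt{\log\log R}$ with about $\log_2\ln R$ bits, and it is bounded only when $b=\Omega(\log R)$. With no message, arbitrary speeds, and a known bound $N$ on the number of available VMs, the best ratio is $\Theta(\sqrt{\ln(e+pN)})$, whereas weighted rendezvous hashing can lose a factor $\Omega(N)$. The results with no message also give the price of zero transition waste for assignments that do not depend on the history.
\end{abstract}

\section{Introduction}

Low-priority virtual machines (VMs) make cloud computation cheap, but they may leave or join between any two steps of a job. Coded elastic computing~\cite{yang} handles such events with coded storage, and was adapted to unequal speeds in~\cite{woolsey}. Uncoded storage~\cite{ji} also supports non-linear tasks. Huang, You, Wan, Qiu and Ji~\cite{huang} introduced Decentralized Uncoded Storage Elastic Computing (DUSEC), where each VM fills its storage independently at random, as in decentralized coded caching~\cite{man}. They gave the optimal computation time in closed form.

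Only the storage is decentralized in~\cite{huang}. Which of two VMs computes a common dataset depends on the speeds of all available VMs, so the departure of a third VM can change the answer. It would be preferable for two VMs to divide their common datasets once. This paper determines, up to constant factors, how much computation time this costs and how quickly the cost falls when the server supplies some global information.

Two lines of work are close to this question. The first avoids needless reassignment. Dau et al.~\cite{dau} defined transition waste, and constructed zero-waste schemes for equal-speed machines that can each run every task. Consistent and rendezvous hashing~\cite{karger,thaler} never move an item between two machines that both stay. Weighted rendezvous hashing (the logarithmic method of~\cite{ss}) also gives each machine a share proportional to its speed, so it settles our question when every VM stores everything. With partial storage it can be far from optimal (Example~\ref{ex:two}). The lower bounds for monotone hashing in~\cite{asy} concern equal machines with few items each, an effect that disappears with many datasets. History-independent two-choice allocation~\cite{bender} keeps the machines fixed and changes the items.

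The second line describes good assignments concisely. One weight per machine, fitted to the instance, gives a near-optimal fractional assignment~\cite{agrawal,lattanzi}, and~\cite{dinitz} competes with the best of several given weight vectors. We are not aware of earlier bounds on the number of rules needed to serve every set of available VMs in a DUSEC system.

We fix the storage fraction $p\in(0,1)$ and work, as in the main theorem of~\cite{huang}, with many datasets and no stragglers. Our contributions are the following.
\begin{enumerate}
\item For speeds in $[1,R]$ and every message length $b$, we give a scheme in which each dataset goes to the highest bidder among the VMs that store it. The bids of a VM depend only on its own speed, its own randomness and the message.
\item We prove a converse that matches this scheme up to a factor depending only on $p$ (Theorem~\ref{thm:main}). It holds for all pairwise divisions, even those designed with advance knowledge of the speed and storage of every VM that may ever join.
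\item For arbitrary speeds, a known bound $N$ on the number of available VMs, and no message, we show that the optimal loss is $\Theta(\sqrt{\ln(e+pN)})$ (Theorem~\ref{thm:N}).
\end{enumerate}

\paragraph*{Notation Convention}
We write $[n]$ for $\{1,\dots,n\}$. The number of elements of a finite set $\Nc$ is $|\Nc|$. The size $\sz{\Ac}$ of a set $\Ac$ of datasets is the fraction of all datasets that it contains.

\section{Problem Formulation}

\subsection{Decentralized Storage and Optimal Computation Time}

A \emph{pool} is a finite set $\Uc$ of VMs, where VM $n$ has speed $s_n\in[1,R]$. At each time step some nonempty set $\Nc\subseteq\Uc$ is available. VM $n$ stores a set $\Zc_n$ of datasets, which contains each dataset independently with probability $p\in(0,1)$. Put $q=1-p$ and $\alpha=1/q$.

We work in the limit of many datasets, where fractions equal probabilities. Formally, the datasets form a probability space with measure $\sz{\cdot}$, and the $\Zc_n$ are independent events of measure $p$. A dataset may also carry further independent random labels.

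The server needs the sum of one message per dataset in $\bigcup_{n\in\Nc}\Zc_n$. An assignment partitions this union into sets $\Sc_n\subseteq\Zc_n$, $n\in\Nc$.

{\bf Computation Time.} VM $n$ has load $\sz{\Sc_n}$, and the computation time is $\max_{n\in\Nc}\sz{\Sc_n}/s_n$. Let $c^\star(\Nc)$ be its minimum over all assignments. The datasets stored only within $\Vc\subseteq\Nc$ must be computed there, which gives the cut-set bound
\begin{equation}\label{eq:cut}
q^{|\Nc|-|\Vc|}\big(1-q^{|\Vc|}\big)\le c^\star(\Nc)\sum_{n\in\Vc}s_n .
\end{equation}
Theorem~1 of~\cite{huang} states that equality holds for some nonempty set of slowest VMs. We need only the inequality.

\subsection{Pairwise Computation Assignment}

\begin{defn}
A \emph{rule} $\pi$ partitions $\Zc_n\cap\Zc_m$, for every two VMs $n,m\in\Uc$, into a set $\Pc_{n,m}$ that $n$ leaves to $m$ and a set $\Pc_{m,n}$ that $m$ leaves to $n$. When $\Nc$ is available, VM $n\in\Nc$ computes
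\[
\Sc_n(\Nc)=\Zc_n\setminus\bigcup_{m\in\Nc\setminus\{n\}}\Pc_{n,m}.
\]
The rule \emph{covers} $\Nc$ if every dataset stored in $\Nc$ is computed. In that case $c_\pi(\Nc)$ is its computation time. Otherwise $c_\pi(\Nc)=\infty$.
\end{defn}

Two properties follow from the definition.
\begin{itemize}
\item[(P1)] The sets $\Sc_n(\Nc)$, $n\in\Nc$, are disjoint.
\item[(P2)] If $n\in\Nc\cap\Nc'$, a dataset of $\Sc_n(\Nc)$ that no VM of $\Nc'\setminus\Nc$ stores belongs to $\Sc_n(\Nc')$.
\end{itemize}

{\bf Price of Limited Coordination.} A \emph{$b$-bit scheme} is a list $\Pi$ of at most $2^b$ rules. The server sees $\Nc$ and announces which rule applies. We study
\[
\rho(R,b)=\sup_{\Uc}\ \inf_{|\Pi|\le2^b}\ \max_{\emptyset\ne\Nc\subseteq\Uc}\ \min_{\pi\in\Pi}\frac{c_\pi(\Nc)}{c^\star(\Nc)} .
\]
Every assignment for a given $\Nc$ is produced by some rule, so the only restriction is the length of the list. A VM still has to learn which of its partners are present. The number $b$ does not count this information. It measures how much the division between two VMs may depend on the rest of the system.

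{\bf Transition Waste.} By (P2), as long as the rule is unchanged, no VM abandons a dataset when another VM leaves, and no VM takes on a dataset when another VM joins. Following~\cite{dau}, we call this zero transition waste. Conversely, suppose that an assignment $\Sc_n(\Nc)$ depends only on the current set $\Nc$ and has zero transition waste. Put $\Pc_{n,m}=\Zc_n\setminus\Sc_n(\{n,m\})$. Under this rule VM $n$ computes a superset of $\Sc_n(\Nc)$, and hence exactly $\Sc_n(\Nc)$ by (P1). So $\rho(R,0)$ is the price of zero transition waste for history-independent assignments. We make no claim about zero-waste assignments that depend on the history.

\section{Main Results}

\begin{theorem}[Coordination--Time Tradeoff]\label{thm:main}
Let $p\in(0,1)$ and $R\ge e$, and let $b\ge0$ be an integer. Put $L=\ln R$ and
\[
F=\frac{L}{2^b}+\ln\Big(e+\frac{L}{b+1}\Big).
\]
Then
\begin{equation}\label{eq:main}
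\frac{1}{100}\sqrt{\frac{F}{\alpha\ln(2\alpha)}}\ \le\ \rho(R,b)\ \le\ 750\sqrt F .
\end{equation}
The upper bound is attained without knowledge of the pool.
\end{theorem}

We have not optimized the constants. For $p\le1/2$ the two bounds differ by at most an absolute factor. For fixed $p$ and $R\to\infty$, the theorem has three consequences.
\begin{itemize}
\item While $2^b\le L/\ln L$, the price is $\Theta(\sqrt{L/2^b})$, so it falls exponentially in $b$.
\item For $\log_2L\le b\le L^{\gamma}$ with fixed $\gamma<1$, the price stays at $\Theta(\sqrt{\ln L})$.
\item The price is bounded if and only if $b=\Omega(L)$.
\end{itemize}
We prove the upper bound next. The converse is proved in Appendix~\ref{app:converse}.

\subsection{Achievability Proof of Theorem~\ref{thm:main}}

We begin with the two situations that a rule must reconcile.

\begin{example}\label{ex:two}
Let $p=1/2$. Consider first a \emph{chain} of $N$ VMs with speeds $1,2,4,\dots,2^{N-1}$. If each dataset goes to its fastest holder, all VMs finish together, so $c^\star=2^{-N}$. Weighted rendezvous hashing instead selects a holder with probability proportional to its speed. Given that the slowest VM stores a dataset, the total speed of the holders is uniform on the odd numbers below $2^N$. So the slowest VM needs time
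\[
2^{-N}\Big(1+\frac13+\dots+\frac1{2^N-1}\Big)\ \ge\ \frac{N\ln2}{2}\,c^\star .
\]
It helps at every scale of speed, and each scale costs it time of order $c^\star$.

Now consider one VM of speed $2$ and a \emph{crowd} of $N-1$ VMs of speed $1$. Equal loads give $c^\star\le1/N$, while the fastest-holder rule needs time $1/4$. Here the slow VMs must help. Each of the two rules therefore loses a factor $\Omega(N)$ on some available set. \hfill$\square$
\end{example}

We let each VM offer help on an independent fraction $\epsilon$ of its datasets. A crowd then still relieves a fast VM, at a loss of order $1/\epsilon$. A chain that spans $w$ scales causes a loss of order $\epsilon w$. The message tells each VM up to which scale to help, which limits the number of costly scales.

\paragraph{Bidding rules}
Fix $w\ge1$, and put $\epsilon=1/\sqrt w$ and $\delta=\epsilon/2$. Each VM $n$ has a \emph{reach} $r_n\in[s_n,\infty]$. For each dataset it draws an independent bid, which
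\begin{itemize}
\item has density $\epsilon s_n/y^2$ at $y\in(s_n,r_n)$, and
\item equals $s_n$ with the remaining probability.
\end{itemize}
Two VMs leave a common dataset to the higher bidder, with ties broken by identifier. This rule covers every available set. For $r_n=\infty$, the random part of the bid is $s_n$ divided by a uniform variable, as in the linear method of~\cite{ss}. We add the atom at $s_n$ and the reach.

Fix $\Nc$ and write $c^\star=c^\star(\Nc)$. In the rest of this section, all sums and counts of VMs are over $\Nc$. For $y>0$, let $k(y)$ be the number of VMs faster than $y$, and let $S(y)$ be the total speed of the other VMs. Define
\[
u(y)=\frac{pS(y)}{y},\quad \phi(y)=\frac{p\,q^{k(y)}}{c^\star y},\quad \psi(y)=\phi(y)e^{-\delta u(y)},
\]
except that $\phi(y)=\psi(y)=0$ when $S(y)=0$.

Suppose that $j\ge1$ VMs have speed at most $y$. Apply~\eqref{eq:cut} to them, and use $1-q^j\ge pj/(1+pj)$ and $S(y)\le jy$. This gives $pq^{k(y)}\le c^\star(y+pS(y))$. Hence, for all $y$,
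\begin{equation}\label{eq:phi}
\phi(y)\le1+u(y),\qquad \psi(y)\le1/\delta ,
\end{equation}
where the second bound uses $1+u\le e^{\delta u}/\delta$. Let
\[
I(a,a')=\int_a^{a'}\psi(y)\frac{dy}{y},
\]
with $I(a,a')=0$ if $a'\le a$.

\begin{lemma}\label{lem:time}
Suppose that
\begin{equation}\label{eq:reach}
p\sum_{m:\,r_m<2y}s_m\le2y\qquad\text{for all }y>0 .
\end{equation}
Then each VM $n$ needs time at most
\[
e^{3/2}\Big(2\sqrt w+\frac{I(s_n,r_n)}{\sqrt w}\Big)c^\star .
\]
\end{lemma}

\begin{IEEEproof}
Suppose that $n$ stores a dataset and bids $y\ge s_n$. A VM faster than $y$ outbids it whenever that VM stores the dataset. A VM $m\ne n$ with $s_m\le y$ and $r_m\ge2y$ stores the dataset and outbids $n$ with probability
\[
p\epsilon s_m(1/y-1/r_m)\ge\delta ps_m/y .
\]
By~\eqref{eq:reach} and $ps_n\le y$, these lower bounds sum to at least $\delta(u(y)-3)$. By independence, $n$ wins with probability at most $e^{3/2}q^{k(y)}e^{-\delta u(y)}$. Multiplying by $p$ and averaging over the bid gives
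\[
\frac{\sz{\Sc_n(\Nc)}}{s_n}\le e^{3/2}c^\star\big(\psi(s_n)+\epsilon I(s_n,r_n)\big).
\]
Now use $\psi(s_n)\le1/\delta=2\sqrt w$.
\end{IEEEproof}

The function $\psi$ can be large only where many VMs are present, and these VMs make it small at the scales just below. The next lemma uses this effect to bound $I$. Its proof is in Appendix~\ref{app:integral}.

\begin{lemma}\label{lem:int}
For every $a>0$ the following hold.
\begin{itemize}
\item[(a)] If $a\le a_0\le a'$ and at least $(2/p)\ln(a'/a)$ VMs have speed in $[a_0,a']$, then $I(a,a_0)\le4w$.
\item[(b)] $I(a,2e^wa)\le12w$.
\item[(c)] $I(a,pS(a))\le5w$.
\item[(d)] If no VM is faster than $a$, then $I(a,\infty)\le3w$.
\end{itemize}
\end{lemma}

Combining (b) and (c) gives
\begin{equation}\label{eq:17}
I\big(a,\,2e^wpS(a)\big)\le17w .
\end{equation}

\paragraph{The message}
Fix an integer $B$ with $1\le B\le L$. Put $w=L/B$ and $y_i=e^{iw}$ for $i\ge0$, so that $y_B=R$. The \emph{block} of VM $n$ is the least $i\in[B]$ with $s_n\le y_i$. A message consists of $z_0\in[B]$ and integers $z_1,\dots,z_B\ge0$. A VM $n$ in block $i$ uses the reach
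\[
r_n=\begin{cases}\max\{y_{z_0},\,y_{i+1+z_i}\},& z_0<B,\\ \infty,& z_0=B.\end{cases}
\]

The server chooses the message as follows. Call the $\lfloor2L/p\rfloor$ fastest VMs the \emph{head} (all VMs, if there are fewer), and call the others the \emph{tail}. Let $\Sigma_0$ be the total speed of the tail. For $i\in[B]$, let $\Sigma_i$ be the total speed of the head VMs in blocks $1,\dots,i$.
\begin{itemize}
\item $z_0$ is the least $j\in[B-1]$ with $y_j\ge2p\Sigma_0$, or $B$ if there is none.
\item For $i\in[B]$, $z_i$ is the least nonnegative integer with $y_{i+1+z_i}\ge2p\Sigma_i$.
\end{itemize}

\paragraph{Computation time}
We first check~\eqref{eq:reach}. If some tail VM has reach below $2y$, then $p\Sigma_0<y$. If $i$ is the highest block that has a head VM with reach below $2y$, then $p\Sigma_i<y$. Adding these bounds gives~\eqref{eq:reach}.

Let VM $n$ be in block $i$. If $z_i=0$, two applications of Lemma~\ref{lem:int}(b) give $I(s_n,y_{i+1})\le24w$. If $z_i\ge1$, minimality gives $y_{i+1+z_i}<2e^wpS(y_i)$, and we use (b) on $[y_{i-1},y_i]$ and~\eqref{eq:17} with $a=y_i$. In both cases
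\[
I(s_n,y_{i+1+z_i})\le29w .
\]

If $z_0=1$, then $I(1,y_{z_0})\le12w$. If $z_0\ge2$, then $y_{z_0-1}<2p\Sigma_0$, so the tail is nonempty. Let $a_0$ be its largest speed. Then $y_{z_0}<2e^wpS(a_0)$, and more than $2L/p$ VMs have speed in $[a_0,R]$. Lemma~\ref{lem:int}(a) and~\eqref{eq:17} give $I(1,y_{z_0})\le4w+17w$. If $z_0=B$, adding part (d) gives $I(1,\infty)\le24w$.

Thus $I(s_n,r_n)\le29w$ in every case. By Lemma~\ref{lem:time}, the computation time is at most
\begin{equation}\label{eq:139}
31e^{3/2}\sqrt w\,c^\star\le139\sqrt w\,c^\star .
\end{equation}

\paragraph{Number of messages}
If $i\in[B]$ and $z_i\ge1$, then
\[
z_i\le e^{(z_i-1)w}=e^{-w}\,\frac{y_{i+z_i}}{y_i}<2e^{-w}\,\frac{p\Sigma_i}{y_i}.
\]
Each head VM contributes at most $1/(1-e^{-w})\le2$ to $\sum_{i\in[B]}\Sigma_i/y_i$. Hence $z_1+\dots+z_B\le8Le^{-w}$. The number of such vectors is at most
\begin{align*}
\sum_{z_1,\dots,z_B\ge0}e^{w(8Le^{-w}-z_1-\dots-z_B)}
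&=\frac{e^{8Lwe^{-w}}}{(1-e^{-w})^{B}}\\
&\le e^{10Lwe^{-w}} .
\end{align*}
Since $w\le e^{w/2}$, a $b$-bit message suffices whenever
\begin{equation}\label{eq:bits}
\log_2B+15Le^{-w/2}\le b .
\end{equation}

If $L<14F$, which includes the case $b=0$, take $B=1$. Then all reaches are infinite, there is a single rule, and $w=L<14F$.

Otherwise $b\ge1$ and $L\ge14$. Take $B=\lfloor L/(14F)\rfloor$, so that $14F\le w\le28F$ and $B\le\min\{L,2^{b-1}\}$. With $x=L/(b+1)$ we have $e^{w/2}\ge(e+x)^7$.
\begin{itemize}
\item If $b\ge2\log_2L$, the first term of~\eqref{eq:bits} is at most $b/2$. The second is at most $15L/(e^6x)\le b/2$.
\item If $b<2\log_2L$, then $b+1\le3\sqrt L$, so $L\le9x^2$. The first term is at most $b-1$. The second is at most $135/e^5<1$.
\end{itemize}
So $b$ bits suffice and $w\le28F$ in all cases. Now~\eqref{eq:139} gives the upper bound in~\eqref{eq:main}. \hfill$\blacksquare$

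\section{Extension to Unbounded Speeds}

A bound on the number of available VMs can replace the bound on the speeds. Define $\rho_N$ in the same way as $\rho(R,0)$, but allow arbitrary positive speeds and only available sets with $|\Nc|\le N$. The pool may be arbitrarily large.

\begin{theorem}\label{thm:N}
For all $p\in(0,1)$ and $N\ge1$,
\[
\frac1{33}\sqrt{\frac{\ln(e+pN)}{\alpha\ln(2\alpha)}}\ \le\ \rho_N\ \le\ 90\sqrt{\ln(e+pN)} .
\]
The upper bound is attained by a bidding rule in which each VM needs only $p$, $N$ and its own speed to draw its bids.
\end{theorem}

\begin{IEEEproof}
Take $w=\ln(e+2pN)$ and $r_n=e^ws_n$. A VM with reach below $2y$ has speed below $y/(pN)$, so~\eqref{eq:reach} holds. Lemmas~\ref{lem:time} and~\ref{lem:int} do not use the range of the speeds. By Lemma~\ref{lem:int}(b), $I(s_n,r_n)\le12w$, so the computation time is at most $14e^{3/2}\sqrt w\,c^\star$. Finally, $w\le2\ln(e+pN)$. The lower bound is proved in Appendix~\ref{app:N}.
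\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{yang} Y.~Yang, M.~Interlandi, P.~Grover, S.~Kar, S.~Amizadeh, and M.~Weimer, ``Coded elastic computing,'' in \emph{Proc. IEEE ISIT}, 2019.

\bibitem{woolsey} N.~Woolsey, R.-R.~Chen, and M.~Ji, ``Coded elastic computing on machines with heterogeneous storage and computation speed,'' arXiv:2008.05141, 2020.

\bibitem{ji} M.~Ji, X.~Zhang, and K.~Wan, ``A new design framework for heterogeneous uncoded storage elastic computing,'' in \emph{Proc. WiOpt}, 2022.

\bibitem{huang} W.~Huang, X.~You, K.~Wan, R.~C.~Qiu, and M.~Ji, ``Decentralized uncoded storage elastic computing with heterogeneous computation speeds,'' arXiv:2403.00585, 2024.

\bibitem{man} M.~A.~Maddah-Ali and U.~Niesen, ``Decentralized coded caching attains order-optimal memory-rate tradeoff,'' \emph{IEEE/ACM Trans. Netw.}, vol.~23, no.~4, 2015.

\bibitem{dau} H.~Dau, R.~Gabrys, Y.-C.~Huang, C.~Feng, Q.-H.~Luu, E.~Alzahrani, and Z.~Tari, ``Optimizing the transition waste in coded elastic computing,'' arXiv:1910.00796, 2019.

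\bibitem{karger} D.~Karger, E.~Lehman, T.~Leighton, M.~Levine, D.~Lewin, and R.~Panigrahy, ``Consistent hashing and random trees: Distributed caching protocols for relieving hot spots on the World Wide Web,'' in \emph{Proc. ACM STOC}, 1997.

\bibitem{thaler} D.~G.~Thaler and C.~V.~Ravishankar, ``Using name-based mappings to increase hit rates,'' \emph{IEEE/ACM Trans. Netw.}, vol.~6, no.~1, 1998.

\bibitem{ss} C.~Schindelhauer and G.~Schomaker, ``Weighted distributed hash tables,'' in \emph{Proc. ACM SPAA}, 2005.

\bibitem{asy} J.~Aspnes, M.~Safra, and Y.~Yin, ``Ranged hash functions and the price of churn,'' in \emph{Proc. ACM-SIAM SODA}, 2008, pp.~1066--1075.

\bibitem{bender} M.~A.~Bender, W.~Kuszmaul, E.~Shi, and R.~Silver, ``History-independent load balancing,'' arXiv:2602.11953, 2026.

\bibitem{agrawal} S.~Agrawal, M.~Zadimoghaddam, and V.~Mirrokni, ``Proportional allocation: Simple, distributed, and diverse matching with high entropy,'' in \emph{Proc. ICML}, 2018.

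\bibitem{lattanzi} S.~Lattanzi, T.~Lavastida, B.~Moseley, and S.~Vassilvitskii, ``Online scheduling via learned weights,'' in \emph{Proc. ACM-SIAM SODA}, 2020.

\bibitem{dinitz} M.~Dinitz, S.~Im, T.~Lavastida, B.~Moseley, and S.~Vassilvitskii, ``Algorithms with prediction portfolios,'' arXiv:2210.12438, 2022.

\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:int}}\label{app:integral}

Recall that $1/\delta=2\sqrt w\le2w$. If $u_0(y)=A/y$ for a constant $A\ge0$, a change of variable gives
\begin{equation}\label{eq:sub}
\int_0^\infty u_0e^{-\delta u_0}\,\frac{dy}{y}\le\frac1\delta .
\end{equation}

(a) Put $W=\ln(a'/a)$. Take $y\in[a,a_0)$ with $S(y)>0$, and let $j$ be the number of VMs with speed in $(y,a']$. Then $pj\ge2W$ and $S(a')\le S(y)+ja'$. Applying~\eqref{eq:phi} at $a'$,
\begin{align*}
\phi(y)=q^j\,\frac{a'}{y}\,\phi(a')
&\le e^{-pj}\Big((1+pj)\frac{a'}y+u(y)\Big)\\
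&\le\frac{2a}{y}+e^{-2W}u(y).
\end{align*}
The last step uses $(1+x)e^{-x}\le2e^{-x/2}$. Since $ue^{-\delta u}\le1/\delta$, we obtain $I(a,a_0)\le2+We^{-2W}/\delta\le4w$.

(b) Put $a'=2e^wa$ and $W=w+\ln2$. Let $a_0$ be the least $y\in[a,a']$ such that at most $2W/p$ VMs have speed in $(y,a']$. If $a_0>a$, more than $2W/p$ VMs have speed in $[a_0,a']$. So $I(a,a_0)\le4w$ by (a), and this is trivial if $a_0=a$.

On $[a_0,a']$ write $u=u_0+u_1$, where $u_0(y)=pS(a_0)/y$. By~\eqref{eq:phi},
\[
\psi\le1+u_1+u_0e^{-\delta u_0}.
\]
Each VM with speed in $(a_0,a']$ contributes at most $p$ to $\int u_1\,dy/y$, so this integral is at most $2W$. With~\eqref{eq:sub} we get $I(a_0,a')\le3W+1/\delta\le8w$.

(c) For $a\le y\le pS(a)$ we have $u(y)\ge pS(a)/y\ge1$. Using $u^2e^{-\delta u}\le4/(e\delta)^2$,
\[
\psi(y)\le2u(y)e^{-\delta u(y)}\le\frac{32w}{e^2u(y)}\le\frac{5wy}{pS(a)} .
\]
Integrating against $dy/y$ gives at most $5w$.

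(d) For $y\ge a$ we have $u(y)=pS(a)/y$ and $\phi(y)=\phi(a)a/y\le a/y+u(y)$. By~\eqref{eq:sub}, $I(a,\infty)\le1+1/\delta\le3w$. \hfill$\blacksquare$

\section{Converse Proof for Theorem~\ref{thm:main}}\label{app:converse}

We use chains in which a short gap is filled by a crowd of slow VMs. A rule that handles a gap must make the crowd help at that scale. The crowd then also helps at that scale when the gap is further down the chain. So one rule can handle only a few positions of the gap.

\subsection{The Pool}

Let $g$ be the least integer with $\lambda:=\alpha^g\ge2$. Then $2\le\lambda<2\alpha$. Fix an integer $D\ge0$, and put $M=\lceil4(D+1)\lambda^{2D}\rceil$. For each \emph{depth} $j\in\{0,\dots,D\}$, the pool has $M$ disjoint \emph{groups}, each of $g$ VMs of speed $\lambda^{-j}/g$. For Theorem~\ref{thm:main} we take $D=\lfloor\log_\lambda R\rfloor$. A common rescaling, which changes no ratio, then puts the speeds in $[1,R]$.

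We make only whole groups available and treat each group as one machine. A group of depth $j$ has speed $\lambda^{-j}$. It fails to store a dataset with probability $1/\lambda$, independently of the other groups.

A rule on VMs induces a rule on groups as follows. When just two groups are available, at most one VM computes a given dataset common to both. Leave the dataset to the group of that VM, or to a fixed one of the two groups if there is no such VM. Suppose that the original rule covers a union of groups. By (P2) and (P1), each group computes under the induced rule exactly what its members computed before. So the induced rule covers this set, and its computation time is no larger. From now on, rules are induced rules and the elements of available sets are groups.

Call a set $\Hc$ of groups \emph{admissible} if
\begin{itemize}
\item every depth in $\Hc$ is less than $|\Hc|$, and
\item $\Hc$ can be split into a sequence of \emph{teams}, each consisting of groups of one depth, such that a team preceded by $i$ groups has total speed at least $\lambda^{-i}$.
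\end{itemize}
The empty set is admissible. In a nonempty admissible set, give each dataset to the first team that stores it, and within that team to a uniformly random VM that stores it. A team preceded by $i$ groups receives load at most $\lambda^{-i}$, shared equally by its VMs. Hence $c^\star(\Hc)\le1$.

Say that a rule \emph{passes} a set $\Tc$ at level $C$ if, when $\Tc$ is available,
\begin{itemize}
\item each group $x\in\Tc$ has load at most $Cs_x$, and
\item the datasets that are stored in $\Tc$ but not computed have size at most $C\min_{x\in\Tc}s_x$.
\end{itemize}
In particular, $\pi$ passes $\Tc$ at level $C$ if $c_\pi(\Tc)\le C$.

\subsection{One Rule Passes Few Tests}

Fix $C\ge1$, an integer $\ell>256\lambda C^2$, and an admissible set $\Hc$ whose cardinality $h$ satisfies $h+2\ell\le D$. Let $d$ be the least integer with $\lambda^d\ge8C$. Then
\[
1\le d\le\lambda^d<8\lambda C\le\ell .
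\]
Make the following independent choices.
\begin{itemize}
\item For $0\le j<2\ell$, choose a group $v_j$ of depth $h+j$ uniformly at random.
\item Order the groups of depth $h+2\ell$ uniformly at random. For $0\le k\le\ell$, let $\Xc_k$ consist of the first $\lceil\lambda^{2\ell-k}\rceil$ of them.
\end{itemize}
None of these groups is in $\Hc$, and $\Xc_0\supseteq\dots\supseteq\Xc_\ell$. The \emph{tests over $\Hc$} are the sets
\[
\Tc_k=\Hc\cup\{v_j:j<k\}\cup\Xc_k\cup\{v_j:j\ge k+d\}
\]
for $0\le k<\ell$. Since $|\Xc_k|\ge2^{\ell+1}\ge d+3$, we have
\begin{gather}
h+2\ell+3\le|\Tc_k|\le h+\lambda^{2\ell+1},\label{eq:size}\\
\sum_{x\in\Tc_k\setminus\Hc}s_x\le4\lambda^{-h}.\label{eq:speed}
\end{gather}
Each test is admissible. The condition on depths follows from~\eqref{eq:size}. For the teams, list the parts of $\Tc_k$ in the order displayed, with $\Xc_k$ as one team and each $v_j$ as its own team. Then $\Xc_k$ has speed at least $\lambda^{-h-k}$ and follows $h+k$ groups, and each $v_j$ follows at least $h+j$ groups.

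\begin{lemma}\label{lem:few}
For every rule, the expected number of $k\in\{0,\dots,\ell-1\}$ such that the rule passes $\Tc_k$ at level $C$ is at most $257\lambda C^2$.
\end{lemma}

\begin{IEEEproof}
Put $\sigma=\lambda^{-h-2\ell}$, which is the smallest speed in every test, and put $n_0=|\Xc_\ell|\ge2^\ell$. Fix $k$ and condition on a value of $\Tc_k$ that the rule passes. Then $\Xc_\ell$ is a uniform $n_0$-subset of $\Xc_k$, and the omitted tuple $(v_k,\dots,v_{k+d-1})$ is uniform and independent of $\Xc_\ell$.

\emph{Step 1: the crowd must help.}
Let $\Ec_k$ be the set of datasets stored by $v_{k+d}$ and by no group of $\Hc\cup\{v_j:j<k\}$. Then $\sz{\Ec_k}\ge\lambda^{-h-k}/2$. A dataset of $\Ec_k$ that $\Xc_k$ does not compute is computed by some $v_j$ with $j\ge k+d$, or is not computed at all. Such datasets have size at most
\[
C\sum_{j=k+d}^{2\ell}\lambda^{-h-j}\le2C\lambda^{-h-k-d}\le\frac{\lambda^{-h-k}}4 ,
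\]
where the term $j=2\ell$ accounts for those not computed.

For $x\in\Xc_k$ put $a_x=\sz{\Sc_x(\Tc_k)\cap\Ec_k}$. These numbers lie in $[0,C\sigma]$. Since $|\Xc_k|\le2\lambda^{2\ell-k}$, their mean $\bar a$ is at least $\sigma/8$. Let
\[
\Ac_k=\Ec_k\cap\bigcup_{x\in\Xc_\ell}\Sc_x(\Tc_k).
\]
Its size is the sum of $n_0$ of the $a_x$, sampled without replacement. This sum has mean $n_0\bar a$ and variance at most $n_0C\sigma\bar a$. By Chebyshev's inequality,
\begin{equation}\label{eq:A}
\sz{\Ac_k}\ge n_0\sigma/16
\end{equation}
except with probability at most $4C\sigma/(n_0\bar a)\le32C2^{-\ell}$.

\emph{Step 2: the omitted groups miss part of $\Ac_k$.}
Condition also on a value of $\Xc_\ell$ for which~\eqref{eq:A} holds. Now $\Ac_k$ is fixed, and $\sz{\Ac_k}\ge\sigma\ge\lambda^{-D}$. For a possible omitted tuple $\boldsymbol v$, let $\Gc_{\boldsymbol v}$ be the set of datasets that none of its $d$ groups stores. It has size $\eta=\lambda^{-d}$.

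Number the groups of each depth modulo $M$. Simultaneous cyclic shifts split the $M^d$ tuples into classes of $M$ pairwise disjoint tuples. Within a class the events $\Gc_{\boldsymbol v}$ are independent. So the functions $\mathbf 1_{\Gc_{\boldsymbol v}}-\eta$ are orthogonal, and their squared norms are at most $\eta$. Bessel's inequality gives, for each class,
\[
\sum_{\boldsymbol v}\big(\sz{\Ac_k\cap\Gc_{\boldsymbol v}}-\eta\sz{\Ac_k}\big)^2\le\eta\sz{\Ac_k}.
\]
Hence at most $4/(\eta\sz{\Ac_k})\le4\lambda^{2D}\le M/\ell$ tuples of a class have $\sz{\Ac_k\cap\Gc_{\boldsymbol v}}<\eta\sz{\Ac_k}/2$.

Let $\Ac_k'$ be the part of $\Ac_k$ that none of $v_k,\dots,v_{k+d-1}$ stores. Since $\eta>1/(8\lambda C)$, we have
\begin{equation}\label{eq:good}
\sz{\Ac'_k}\ge\frac{n_0\sigma}{256\lambda C}
\end{equation}
except with conditional probability at most $1/\ell$.

\emph{Step 3: the loads add up.}
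Remove the conditioning. Call $k$ \emph{good} if the rule passes $\Tc_k$ and~\eqref{eq:good} holds. The expected number of passed tests whose index is not good is at most $32C\ell2^{-\ell}+1\le2$.

Suppose that there is a good index, and let $k'$ be the largest. For each good $k$ we have $\Xc_\ell\subseteq\Xc_{k'}\subseteq\Xc_k$, and therefore
\[
\Tc_{k'}\setminus\Tc_k\subseteq\{v_k,\dots,v_{k+d-1}\}.
\]
By (P2), the groups of $\Xc_\ell$ compute all of $\Ac'_k$ when $\Tc_{k'}$ is available. The sets $\Ac'_k$ are disjoint, because the first of $v_0,v_1,\dots$ to store a dataset of $\Ac'_k$ is $v_{k+d}$. Since $\Tc_{k'}$ is passed, the total load of $\Xc_\ell$ in it is at most $Cn_0\sigma$. By~\eqref{eq:good}, there are at most $256\lambda C^2$ good indices. As $\lambda C^2\ge2$, the lemma follows.
\end{IEEEproof}

\subsection{The First Term of $F$}

Take any $b$-bit scheme for this pool whose worst-case ratio is a finite number $C\ge1$. For every nonempty admissible set, one of its rules has computation time at most $C$.

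Put $\ell=\lfloor2^b\cdot257\lambda C^2\rfloor+1$, and suppose that $2\ell\le D$. In every outcome, each of the $\ell$ tests over $\Hc=\emptyset$ is passed by some rule. This contradicts Lemma~\ref{lem:few} summed over the rules. So $D+1\le2\ell\le2^b\cdot515\lambda C^2$. Since $L<(D+1)\ln\lambda$,
\begin{equation}\label{eq:first}
L/2^b\le515\,C^2\lambda\ln\lambda .
\end{equation}

\subsection{The Second Term of $F$}

Now put $\ell=\lceil2056\lambda C^2\rceil$ and use the tests for level $2C$. By Lemma~\ref{lem:few}, each rule passes a random test with a uniformly random index with probability at most $1/2$. So for any collection of rules, some test is passed by at most half of them.

Suppose that $D\ge(b+1)\lambda^{2\ell+1}$. Start from $\Hc_0=\emptyset$. For $t=1,\dots,b+1$, let $\Hc_t$ be a test over $\Hc_{t-1}$ that is passed by at most half of the rules that pass all of $\Hc_1,\dots,\Hc_{t-1}$. By~\eqref{eq:size}, the requirement $|\Hc_{t-1}|+2\ell\le D$ holds at each step. There are at most $2^b$ rules, so no rule passes all of $\Hc_1,\dots,\Hc_{b+1}$ at level $2C$.

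On the other hand, $\Nc=\Hc_{b+1}$ is admissible, so some rule $\pi$ of the scheme has $c_\pi(\Nc)\le C$. Fix $t\in[b+1]$, and let $\sigma_t=\lambda^{-|\Hc_{t-1}|-2\ell}$ be the smallest speed in $\Hc_t$. By~\eqref{eq:speed} and~\eqref{eq:size}, the total speed of $\Nc\setminus\Hc_t$ is at most
\[
\sum_{t'=t}^{b}4\lambda^{-|\Hc_{t'}|}\le8\lambda^{-|\Hc_t|}\le\sigma_t .
\]
So when $\Nc$ is available, the groups outside $\Hc_t$ compute a set of size at most $C\sigma_t$. Every other dataset stored in $\Hc_t$ is computed by a group of $\Hc_t$. By (P2) and (P1), that group, and no other, also computes it when only $\Hc_t$ is available.

Thus in $\Hc_t$ each group $x$ has load at most $Cs_x+C\sigma_t\le2Cs_x$, and the stored datasets that are not computed have size at most $C\sigma_t$. So $\pi$ passes every $\Hc_t$ at level $2C$, a contradiction.

Therefore $D<(b+1)\lambda^{2\ell+1}$, which gives
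\[
\frac{L}{b+1}\le(\lambda^{2\ell+1}+1)\ln\lambda\le\lambda^{2\ell+2}.
\]
It follows that
\begin{equation}\label{eq:second}
\ln\Big(e+\frac L{b+1}\Big)\le(2\ell+3)\ln\lambda\le4115\,C^2\lambda\ln\lambda .
\end{equation}
Adding~\eqref{eq:first} and~\eqref{eq:second} and using $\lambda<2\alpha$ gives $F\le9260\,C^2\alpha\ln(2\alpha)$. This proves the lower bound in~\eqref{eq:main}. \hfill$\blacksquare$

\section{Converse Proof for Theorem~\ref{thm:N}}\label{app:N}

Use the pool of Appendix~\ref{app:converse} with $D=N$. Suppose that one rule has ratio at most $C$, where $C\ge1$, on all sets of at most $N$ VMs. Put $\ell=\lfloor257\lambda C^2\rfloor+1$.

If $g\lambda^{2\ell+1}\le N$, then $2\ell\le D$, and by~\eqref{eq:size} every test over $\emptyset$ contains at most $N$ VMs. The rule would pass all $\ell$ tests, contrary to Lemma~\ref{lem:few}. So $N<g\lambda^{2\ell+1}$.

Since $\ln\alpha\ge p$, we have $pg\le p+\ln2\le2$. Hence $e+pN\le\lambda^{2\ell+3}$, and
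\[
\ln(e+pN)\le517\,C^2\lambda\ln\lambda\le33^2\,C^2\alpha\ln(2\alpha).
\]
This is the stated lower bound. \hfill$\blacksquare$

\end{document}
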